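# Higher-Order Patterns Can Change the Type of Equational Anti-Unification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anti-unification modulo associativity (A), commutativity (C) and AC is finitary both for first-order terms and for higher-order patterns. We ask whether an equational theory always has the same generalization type in these two settings, and show that it does not. Consider the theories over one base type that combine A, C, AC, idempotent (I) and commutative-idempotent (CI) symbols and have at least one I or CI symbol. All of them are infinitary for first-order terms. For patterns they are nullary exactly when they have an AC symbol, or have a C symbol but no CI symbol. We also give a theory with seven axioms over two base types that is unitary for first-order terms, even with free function symbols, and nullary for patterns. On the positive side, the existence of finite complete sets carries over to patterns for linear theories in which every term has finitely many subterms modulo the theory. Here linearity cannot be weakened to regularity.

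## 1 Introduction

Anti-unification looks for terms of which two given terms are both instances, and especially for the least general such generalizations (lggs). The *type* of an anti-unification setting says how many lggs are needed to cover all generalizations: one, finitely many, or infinitely many. In the worst case, called nullary, the lggs do not cover them at all.

Cerna and Kutsia [7] combined first-order anti-unification modulo A, C and AC [1] with syntactic anti-unification for Miller's patterns [3, 13]. The combination is finitary, like its first-order ingredient. Is this an instance of a general law? That is, does passing from first-order terms to patterns leave the type of a theory unchanged? To our knowledge, this question has not been studied.

A reason for doubt lies in the Merge rule of [7]. It identifies two generalization variables if their problems agree up to a bijection of bound variables. Modulo a theory, this bijection need not be unique. If $g$ is commutative, then $\lambda x,y.\,h(g(x,y),g(x,y))$ and $\lambda x,y.\,h(a,a)$ have the two lggs

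$$\lambda x,y.\,h(X(x,y),X(x,y))\quad\text{and}\quad\lambda x,y.\,h(X(x,y),X(y,x)),$$

although $g$ is never decomposed. The terms $X(x,y)$ and $X(y,x)$ solve the same subproblem but cannot simply be identified. We determine what this effect can do to the type.

- For linear, subterm-finite theories, finite complete sets always exist for patterns if and only if they always exist for first-order terms (Theorem 4).
- One idempotent and one commutative symbol already turn an infinitary theory into a nullary one. We classify all combinations of A, C, AC, I and CI symbols over one base type (Theorem 8). Adding a CI symbol can make a nullary theory infinitary again.
- A finite theory over two base types can be unitary for first-order terms and nullary for patterns (Theorems 10 and 11).

Earlier work on equational generalization with binders treats A, C, AC and units [7, 8, 14]; the interplay of renaming and equations is emphasized in [14]. First-order idempotent anti-unification is infinitary by [9], and the survey [11] lists further first-order types. The known nullarity results with binders have other causes, namely nested free variables [6] and unboundedly many freshness constraints [2]. The closest phenomenon belongs to unification: modulo AC, the equation $\lambda x,y.\,F(x,y)=\lambda x,y.\,F(y,x)$ has no minimal complete set of unifiers [4, 16]. For generalization, AC alone is harmless.

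Section 2 fixes the notation and states the problem. Section 3 treats linear theories, and Section 4 treats idempotent symbols. Section 5 shows how far the type can move, and that the linearity assumption of Section 3 is needed.

## 2 Preliminaries

We use simply typed $\lambda$-terms in $\eta$-long $\beta$-normal form, modulo renaming of bound variables. Free variables are written $X,Y,Z$ and bound variables $x,y,z$. A bound variable is *loose* in a subterm if its binder lies outside that subterm. A *pattern* is a term in which the arguments of every free variable are distinct bound variables. A term is *first-order* if it has base type and contains no $\lambda$.

A *theory* $E$ is a set of first-order equations over a finite signature $\Sigma$ of first-order symbols. There are also infinitely many *free constants* of every type, so first-order terms may contain free function symbols. We write $=_E$ for the congruence generated by the instances of $E$ (see [5]). We write $r\preceq r'$, and say that $r'$ is *above* $r$, if $r\theta=_E r'$ for some substitution $\theta$.

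The problem is the following.

**Given:** Closed terms $t$ and $s$ of the same type.

**Find:** A minimal complete set of their *generalizations*, that is, of the patterns $r$ with $r\preceq t$ and $r\preceq s$.

We denote this problem by $t\triangleq s$. A set of generalizations is *complete* if every generalization is below one of its members, and *minimal* if its members are incomparable. An lgg is a $\preceq$-maximal generalization. A minimal complete set exists iff every generalization is below an lgg, and then it contains one lgg from each equivalence class.

The theory is *nullary* if some problem has no minimal complete set. Otherwise it is *infinitary* if some such set is infinite, *unitary* if all are singletons, and *finitary* in the remaining case. This defines the *pattern type* of $E$. The *first-order type* is obtained by restricting inputs, generalizations and substitutions to first-order terms.

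A *witness* of a generalization $r$ is a pair $w=(\sigma,\tau)$ of closed substitutions for the variables of $r$, taken modulo $E$, with $r\sigma=_E t$ and $r\tau=_E s$. The pair $w(X)=(X\sigma,X\tau)$ is the *value* of $X$. The values of a problem are those occurring in the witnesses of its generalizations.

A term of base type whose head is not in $\Sigma$ is an *alien*. None of our theories equates two distinct variables, so the following standard fact applies.

**(F)** Modulo $E$, the terms of base type form the free $E$-algebra generated by the classes of aliens. Two aliens are equal iff they have the same head and $E$-equal arguments.

A theory is *regular* if the two sides of each axiom have the same variables. Then $E$-equal terms have the same free constants, free variables and loose variables. A regular theory is *linear* if no variable is repeated within one side of an axiom. A theory is *subterm-finite* if, for every $\Sigma$-term $u$, the subterms of the terms $E$-equal to $u$ fall into finitely many $E$-classes.

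**Lemma 1.** *Let $E$ be regular and subterm-finite.*

1. *Every problem has finitely many values. In particular, each generalization has finitely many witnesses.*
2. *If $r\preceq r'$ are patterns, then $r'=_E r\theta$ for some $\theta$ that maps variables to patterns.*
3. *If $t$ and $s$ are first-order, then so are their generalizations and the substitutions between these.*

*Proof.* (1) Consider any term $E$-equal to $t$. By (F) and regularity, its maximal aliens are $E$-equal to maximal aliens of $t$. By subterm-finiteness, its subterms outside aliens lie in a fixed finite set of classes. Repeat this argument in the arguments of the aliens. By induction on $t$, only finitely many classes of subterms occur, under finitely many lists of binders, up to renaming of bound variables. The same holds for $s$. If $X(\bar y)$ occurs in a generalization, then $X(\bar y)\sigma$ and $X(\bar y)\tau$ are such subterms.

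(2) Let $r\theta=_E r'$. By the same induction, every alien of $r\theta$ is $E$-equal to an alien of $r'$, up to renaming of bound variables. So the arguments of the free variables of $r\theta$ are $E$-equal to distinct bound variables, and may be replaced by them.

(3) The free constants of a generalization occur in $t$ and so have first-order types. A pattern of base type over such constants contains no $\lambda$. The claim on substitutions follows in the same way from (2). ∎

For these theories, first-order problems are therefore special pattern problems, and the type can only get worse when binders are added.

## 3 Pattern Generalization in Linear Theories

A linear axiom never compares two subterms, so it cannot notice which bound variables they contain. We use this to translate pattern problems into first-order ones.

**Definition 2 (Skeleton, shape).** The *skeleton* $u^\circ$ of a pattern $u$ is the first-order term obtained as follows. Delete all $\lambda$'s and all arguments of free variables. Replace every free constant and every bound variable by a free constant $\star$, with one $\star$ for each first-order type. The *shape* $\mathrm{sh}(u)$ is $u^\circ$ with every free variable replaced by a constant $\square$ of its base type.

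Both operations respect $=_E$. For a pattern $r$ and a closed substitution $\sigma$, we have $(r\sigma)^\circ=r^\circ\sigma^\circ$, where $X\sigma^\circ=(X\sigma)^\circ$.

**Lemma 3 (Lifting).** *Let $E$ be linear. If $u$ is a pattern and $\mathrm{sh}(u)=_E v$, then $u=_E u'$ for a pattern $u'$ with $\mathrm{sh}(u')=v$. Consequently, the patterns of a given type, over given finite sets of free constants and variables, whose shape is $E$-equal to $v$ form finitely many $E$-classes.*

*Proof.* It suffices to lift one rewrite step. The $\Sigma$-symbols of $u$ and $\mathrm{sh}(u)$ correspond, and no $\lambda$ separates a $\Sigma$-symbol from its arguments. The side of the axiom that matches in $\mathrm{sh}(u)$ has no repeated variable, so it also matches at the corresponding position of $u$. The other side has the same variables, so the step can be made in $u$. The second claim follows because only finitely many of the patterns in question have shape exactly $v$. ∎

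**Theorem 4 (Transfer of finiteness).** *Let $E$ be linear and subterm-finite. All pattern problems have finite complete sets if and only if all first-order problems do.*

*Proof.* One direction is Lemma 1(3). For the other, fix $t\triangleq s$. Let $P$ be its finite set of values, and take a variable $X_p$ for each $p=(p_1,p_2)\in P$. Call a generalization *standard* if its variables are among the $X_p$ and the assignment of $p$ to $X_p$ is a witness. Every generalization is below a standard one.

Let $u^L$ and $u^R$ be $u^\circ$ with each $\star$ replaced by a new constant $\star_L$ or $\star_R$, respectively. For a standard $r$, put

$$t_r=r^\circ\{X_p\mapsto p_1^L\}_{p\in P},\qquad s_r=r^\circ\{X_p\mapsto p_2^R\}_{p\in P}.$$

Then $\mathrm{sh}(t_r)=_E t^\circ$ and $\mathrm{sh}(s_r)=_E s^\circ$. By Lemma 3, the terms $t_r$ and $s_r$ lie in finitely many $E$-classes as $r$ varies. With a new free constant $h$, the term $h(r^\circ,(X_p)_{p\in P})$ is a generalization for the first-order problem

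$$h(t_r,(p_1^L)_{p\in P})\ \triangleq\ h(s_r,(p_2^R)_{p\in P}).$$

There are finitely many such problems, and each has a finite complete set. Hence there is a finite set $\Gamma$ of terms $\gamma=h(g,(g_p)_{p\in P})$ with two properties:

- each $g_p$ generalizes $p_1^L$ and $p_2^R$;
- for each standard $r$ there are $\gamma\in\Gamma$ and $\theta$ with $r^\circ\theta=_E g$ and $X_p\theta=_E g_p$ for all $p$.

Fix $\gamma\in\Gamma$. The terms $p_1^L$ and $p_2^R$ share no free constant, so $g_p$ is a $\Sigma$-term. Let $\ell_p$ be the context obtained from $g_p$ by turning each variable occurrence into a separate hole, say $m$ holes. Both $\mathrm{sh}(p_1)$ and $\mathrm{sh}(p_2)$ are $E$-equal to terms that begin with $\ell_p$. By Lemma 3,

$$p_1=_E\lambda\bar y.\,\ell_p[u_1,\dots,u_m],\qquad p_2=_E\lambda\bar y.\,\ell_p[v_1,\dots,v_m]$$

for some $u_i$ and $v_i$. With new variables $Z_{p,i}$, define

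$$\theta_\gamma=\{X_p\mapsto\lambda\bar y.\,\ell_p[Z_{p,1}(\bar y),\dots,Z_{p,m}(\bar y)]\}_{p\in P}.$$

For every standard $r$, the pattern $r\theta_\gamma$ is a generalization: give $Z_{p,i}$ the value $(\lambda\bar y.u_i,\lambda\bar y.v_i)$.

If $\gamma$ and $\theta$ are chosen for $r$ as above, then $\mathrm{sh}(r\theta_\gamma)=_E\mathrm{sh}(r^\circ\theta)=_E\mathrm{sh}(g)$. The free constants of $r\theta_\gamma$ occur in $t$, and its variables are among the $Z_{p,i}$. By Lemma 3 these patterns lie in finitely many $E$-classes. Representatives of the classes form a finite complete set. ∎

Thus the finiteness of pattern generalization modulo A, C and AC symbols on a base type follows from the first-order result [1], whatever algorithm is used. The theorem also applies when congruence classes are infinite, for example to a single unital symbol [10].

## 4 Idempotent Case

In this section there is one base type. Every symbol $f\in\Sigma$ is binary and is of exactly one of the kinds A, C, AC, I and CI, where I is the axiom $f(x,x)=x$. By *idempotent* we mean I or CI. In particular, no idempotent symbol is associative.

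Rewriting $f(u,u)$ to $u$ for idempotent $f$ gives normal forms that are unique modulo the A and C axioms. Let $|u|$ be the number of symbol occurrences in the normal form of $u$, not counting $\lambda$'s. For a value $p=(p_1,p_2)$, put $|p|=|p_1|+|p_2|$. We use the following property.

**(S)** A term of base type is strictly larger than each of its arguments, unless it is $f(u,v)$ with $f$ idempotent and $u=_E v$. In that case it equals $u$.

It follows that these regular theories are subterm-finite, so Lemma 1 applies.

### 4.1 Symmetries and Means

**Definition 5 (Symmetry group, mean).** A value $p=(\lambda\bar y.u,\lambda\bar y.v)$, with $u$ and $v$ of base type, is *tight* if each variable of $\bar y$ occurs in $u$ or in $v$. Its *symmetry group* $G(p)$ consists of the type-preserving permutations $\pi$ of $\bar y$ with $\pi u=_E u$ and $\pi v=_E v$. A *mean* for $p$ is a term built with idempotent symbols from leaves $X(\pi\bar y)$, where $\pi\in G(p)$. A mean $m$ is *invariant* if $\pi m=_E m$ for all $\pi\in G(p)$.

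If $X$ has value $p$, then substituting a mean for $X$ preserves the witness. If $G(p)$ is trivial, then $X(\bar y)$ itself is an invariant mean.

**Lemma 6.** *Every tight value has an invariant mean if (a) there is no C, AC or CI symbol, or (b) there is a CI symbol and no AC symbol.*

*Proof.* Let $\pi$ be a permutation of loose variables that fixes the class of a normal form $u$. In case (b), assume that $\pi$ has odd order. Then $\pi$ fixes the head of $u$ and the class of each argument, where associative symbols are read as flattened. Indeed, only a commutative head allows arguments to move. Such a head has two arguments, and a permutation of odd order cannot exchange them. By induction, $\pi$ fixes every loose variable of $u$.

So, for tight $p$, the group $G(p)$ is trivial in case (a). In case (b) it has no nontrivial element of odd order, and is therefore a 2-group.

In case (b), take a chain $1=G_0<\dots<G_k=G(p)$ in which each group has index 2 in the next, and choose $\pi_i\in G_{i+1}\setminus G_i$. With a CI symbol $f$, put $m_0=X(\bar y)$ and $m_{i+1}=f(m_i,\pi_i m_i)$. Suppose $G_i$ fixes $m_i$. As $G_i$ is normal in $G_{i+1}$, it also fixes $\pi_i m_i$. As $\pi_i^2\in G_i$, the permutation $\pi_i$ exchanges these two terms. Hence $G_{i+1}$ fixes $m_{i+1}$, and $m_k$ is invariant. ∎

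### 4.2 Existence of Least General Generalizations

We would like to replace each variable by an invariant mean. The difficulty is that a generalization may have several witnesses, with different symmetry groups. The next proof selects a witness that survives all further instantiation.

**Lemma 7 (Existence).** *If every tight value of a problem has an invariant mean, then every generalization is below an lgg.*

*Proof.* We proceed in three steps.

*Step 1: few variables.* For a generalization $r$, let $c(r)$ be the pair formed by the number of its variables and the sum of their arities, compared lexicographically. Let $N(r)$ be the least $c(r')$ over the generalizations $r'\succeq r$.

Suppose $c(r)=N(r)$. Then, under any witness, distinct variables have distinct values, since otherwise we could identify two of them. All these values are tight, since otherwise we could drop an argument. By Lemma 1(1), the monotone function $N$ therefore has a finite range.

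Above the given generalization, choose $r_0$ with $N(r_0)$ maximal. Let $K$ be the set of generalizations $r\succeq r_0$ with $c(r)=N(r_0)$. The members of $K$ have the same number $n$ of variables, and only tight values. Every generalization above $r_0$ has at least $n$ variables and is below a member of $K$.

*Step 2: substitutions within $K$.* Let $r$ and $r'=r\theta$ belong to $K$, with disjoint variables and with $\theta$ as in Lemma 1(2). Applying $\theta$ only to a set $A$ of variables of $r$ gives a generalization above $r_0$, which has at least $n$ variables. So the terms $X\theta$ with $X\in A$ together contain at least $|A|$ variables. By Hall's marriage theorem, there is a bijection $\beta$ from the variables of $r$ to those of $r'$ such that $\beta X$ occurs in $X\theta$. Fix one such occurrence for each $X$.

The *weight* of a witness $w$ is $\|w\|=\sum_X|w(X)|$. A witness $w'=(\sigma,\tau)$ of $r'$ *induces* the witness $w=(\theta\sigma,\theta\tau)$ of $r$. By (S), $|w'(\beta X)|\le|w(X)|$. Hence $\|w'\|\le\|w\|$.

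Suppose the weights are equal. Then $|w'(Y)|=|w(X)|$ for each $X$ and $Y=\beta X$. Write $X\theta=\lambda\bar y.v$. By (S), on the path from the root of $v$ to any occurrence of $Y$, every symbol is idempotent, and its two arguments have equal instances under $\sigma$ and under $\tau$. So $v$ is built with idempotent symbols from terms $v_1,\dots,v_k$ that have the same two instances as $v$, where each $v_j$ either is an occurrence $Y(\bar z)$ or does not contain $Y$.

Since $w(X)$ is tight, each such $\bar z$ is a permutation of $\bar y$. If some $v_j$ did not contain $Y$, then substituting $\lambda\bar z.v_j$ for $Y$ in $r'$ would preserve $w'$ and leave fewer than $n$ variables. This is impossible, so every $v_j$ is an occurrence of $Y$.

Now rename each $\beta X$ to $X$, permuting its arguments so that the fixed occurrence becomes $X(\bar y)$. This renaming is invertible and does not depend on $w'$. After it, we have shown:

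$(*)$ If $\|w'\|=\|w\|$, then $w'=w$, and the body of each $X\theta$ is a mean for $w(X)$.

*Step 3: choosing a witness.* For $r\in K$, let $M(r)$ be the largest weight of a witness, and let $k(r)$ be the number of *heaviest* witnesses, those of weight $M(r)$. Choose $r\in K$ with $(M(r),k(r))$ lexicographically least.

Let $r'\in K$ be above $r$. Step 2 gives $M(r')\le M(r)$, so equality holds. Heaviest witnesses of $r'$ then induce heaviest witnesses of $r$, and by $(*)$ they do so injectively. Thus $k(r')\le k(r)$, and again equality holds. So $r'$ also attains the minimum, and every heaviest witness of $r$ is induced by a heaviest witness of $r'$.

Take a heaviest witness $w$ of $r$. Let $\mu$ map each $X$ to $\lambda\bar y.m_X$, where $m_X$ is an invariant mean for $w(X)$. Then $r^*=r\mu$ belongs to $K$, attains the minimum, and has $w$ as a heaviest witness. We show that $r^*$ is an lgg.

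Any generalization above $r^*$ is below some $r'=r^*\theta\in K$. The witness $w$ is induced by a witness of $r'$ of the same weight. By $(*)$, we may assume that each $X\theta$ is a mean for $w(X)$. The substitution $\mu$ sends every leaf of such a mean to $m_X$, by invariance. Idempotence then gives $X\theta\mu=_E X\mu$. In the same way, $X\mu\mu=_E X\mu$. Hence

$$r'\mu=r\mu\theta\mu=_E r\mu\mu=_E r\mu=r^*,$$

so $r'\preceq r^*$. ∎

### 4.3 Classification

Without idempotent symbols, both settings have finite complete sets, by [1] and Theorem 4. The next theorem covers all remaining theories of this section.

**Theorem 8 (Classification).** *Suppose $\Sigma$ contains an idempotent symbol.*

1. *The first-order type is infinitary.*
2. *If $\Sigma$ contains an AC symbol, or contains a C symbol but no CI symbol, then the pattern type is nullary. In fact, some problem has no lgg at all.*
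3. *Otherwise the pattern type is infinitary.*

*Proof.* Let $f$ be idempotent.

(1) and (3). The values of a first-order problem have no arguments, so their symmetry groups are trivial. Under the hypothesis of (3), Lemma 6 applies. In both cases Lemma 7 gives minimal complete sets. It remains to find an infinite one, for which we adapt the idea of [9]. Consider

$$h(f(a_1,a_2),a_1,a_1,a_2,a_2)\ \triangleq\ h(f(c_1,c_2),c_1,c_2,c_1,c_2).$$

Put $u_0=f(X_{11},X_{22})$, $u_1=f(f(X_{11},X_{12}),f(X_{21},X_{22}))$ and $u_{n+2}=f(u_{n+1},u_n)$. These are normal forms of increasing size. Each $r_n=h(u_n,X_{11},X_{12},X_{21},X_{22})$ is a generalization, with $X_{ij}$ taking the value $(a_i,c_j)$.

Suppose $r_n\theta$ is a generalization, and fix a witness. By (S), $X_{ij}\theta$ consists of idempotent symbols and variables of value $(a_i,c_j)$. Mapping these variables to $X_{ij}$ takes $r_n\theta$ back to $r_n$. So each $r_n$ is an lgg. A substitution taking $r_n$ to $r_m$ must fix the $X_{ij}$, which forces $n=m$.

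(2) If there is an AC symbol $+$, let $q=3$ and $e=x_1+x_2+x_3$. Otherwise let $q=2$ and $e=g(x_1,x_2)$, with $g$ a C symbol; in this case there is no CI symbol. Let $\bar x=x_1,\dots,x_q$, and consider

$$\lambda\bar x.\,e\ \triangleq\ \lambda\bar x.\,a.$$

Call a term *admissible* if it is built with idempotent symbols from leaves $Y(\pi\bar x)$, for any variables $Y$ and permutations $\pi$. We claim that the generalizations are exactly the $\lambda\bar x.v$ with $v$ admissible.

Such terms are generalizations, because every permutation fixes $e$. Conversely, let $(\sigma,\tau)$ be a witness of $\lambda\bar x.v$. Since $v\tau=_E a$, all inner nodes of $v$ are idempotent by (S), and $\tau$ sends every leaf to $a$. The head of $e$ is not idempotent, so $\sigma$ sends every leaf to $e$. Hence each leaf is a variable applied to all of $\bar x$. Note that every variable has the value $(\lambda\bar x.e,\lambda\bar x.a)$ under every witness.

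Let $\rho$ be the cyclic shift of $\bar x$. No admissible normal form is fixed by $\rho$ modulo $E$. This is clear for a leaf. If $\rho$ fixes a term with two arguments, then it fixes both or exchanges them. An exchange needs a CI symbol, and so $q=3$; but a permutation of order 3 cannot exchange two distinct classes. So both arguments are fixed, and induction applies.

Now take any generalization $\lambda\bar x.v$ and a variable $X$ of $v$. Put

$$\mu=\{X\mapsto\lambda\bar x.\,f(X(\bar x),X(\rho\bar x))\},\qquad k=|v|.$$

Then $v\mu^k$ is admissible. Suppose $v\mu^k\theta=_E v$, with $\theta$ as in Lemma 1(2), and put $m_j=X(\bar x)\mu^j\theta$. A witness of $\lambda\bar x.v$ induces one of $\lambda\bar x.v\mu^k$, so $X\theta$ is itself a generalization. Hence $m_0$ is admissible.

We have $m_{j+1}=f(m_j,\rho m_j)$. So all $m_j$ are admissible, $\rho m_j\neq_E m_j$, and $|m_{j+1}|>|m_j|$. Thus $|m_k|>k$. But a renamed copy of $m_k$ is a subterm of $v\mu^k\theta$, so $|m_k|\le|v|=k$ by (S), a contradiction. Therefore $\lambda\bar x.v\prec\lambda\bar x.v\mu^k$, and no generalization is least general. ∎

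**Example 9.** Let $\Sigma$ consist of an I symbol $f$ and a C symbol $g$. The problem $\lambda x,y.\,g(x,y)\triangleq\lambda x,y.\,a$ has no lgg. Writing $X$ for $X(x,y)$ and $X'$ for $X(y,x)$, the iterates of $\mu$ are

$$X,\qquad f(X,X'),\qquad f(f(X,X'),f(X',X)),\qquad\dots$$

Their leaves spell prefixes of the Thue–Morse word. If we add a CI symbol $f'$, the same problem has the single lgg $\lambda x,y.\,f'(X,X')$, and the theory becomes infinitary. If we then add an AC symbol, it is nullary again.

## 5 From Unitary to Nullary

The theories of Section 4 that become nullary already have infinitely many first-order lggs. We now show that even uniqueness of first-order lggs gives no protection.

### 5.1 A Theory of Streams

There are two base types, $\mathsf e$ for elements and $\mathsf s$ for streams of pairs of elements. The symbols are

$$\mathit{cons}:\mathsf e\to\mathsf e\to\mathsf s\to\mathsf s,\qquad \mathit{hd}:\mathsf s\to\mathsf e,\qquad \mathit{tl},\mathit{sw}:\mathsf s\to\mathsf s,\qquad g:\mathsf e\to\mathsf e\to\mathsf s.$$

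The theory $E_{\rm str}$ has the following axioms. The first three are a variant of surjective pairing [12].

$$\begin{aligned}
&\text{(E1)}\ \ \mathit{hd}\,\mathit{cons}(x,y,z)=x &&\text{(E5)}\ \ \mathit{sw}\,\mathit{sw}\,z=z\\
&\text{(E2)}\ \ \mathit{tl}\,\mathit{cons}(x,y,z)=z &&\text{(E6)}\ \ \mathit{sw}\,g(x,y)=g(y,x)\\
&\text{(E3)}\ \ \mathit{cons}(\mathit{hd}\,z,\mathit{hd}\,\mathit{sw}\,z,\mathit{tl}\,z)=z &&\text{(E7)}\ \ \mathit{tl}\,g(x,x)=g(x,x)\\
&\text{(E4)}\ \ \mathit{sw}\,\mathit{cons}(x,y,z)=\mathit{cons}(y,x,\mathit{sw}\,z)
\end{aligned}$$

By (E2)–(E4), $\mathit{tl}$ and $\mathit{sw}$ commute.

We describe the free algebra over given generators, which by (F) will be the classes of aliens. Define sets of formal expressions, the *elements* and the set $U$ of *tails*, by simultaneous induction:

- The elements are the generators of type $\mathsf e$ and the expressions $\mathit{hd}\,u$ with $u\in U$.
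- The tails are $\mathit{tl}^n z$ and $\mathit{tl}^n\mathit{sw}\,z$ for generators $z$ of type $\mathsf s$, the expressions $\mathit{tl}^n g(a,b)$ for distinct elements $a,b$, and the expressions $g(a,a)$. Here $n\ge0$.

On $U$, let $\mathit{tl}$ increase $n$ and fix each $g(a,a)$. Let $\mathit{sw}$ insert or remove $\mathit{sw}$ in front of the generator, or exchange the arguments of $g$. These two maps commute and are injective.

Identify $u\in U$ with the sequence of pairs $(\mathit{hd}\,\mathit{tl}^i u,\ \mathit{hd}\,\mathit{tl}^i\mathit{sw}\,u)$, $i\ge0$. A *stream* is a sequence of pairs of elements that has a suffix in $U$. Let $\mathit{cons}$ prefix a pair, $\mathit{tl}$ drop the first pair, $\mathit{hd}$ return the first component of the first pair, and $\mathit{sw}$ exchange the components of all pairs. Then (E1)–(E7) hold.

By induction, every term is $E_{\rm str}$-equal to an element, or to a tail preceded by finitely many $\mathit{cons}$. Two expressions of the latter kind that denote the same stream are equal by (E3). So this model is the free algebra.

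### 5.2 First-Order Generalization

**Theorem 10.** *The first-order type of $E_{\rm str}$ is unitary.*

*Proof.* As in Plotkin's construction [15], we assign a term $\mathit{gen}(p)$ to each pair $p$ of closed first-order terms of the same type, taken modulo the theory. It uses a variable $X_q$, of value $q$, for certain pairs $q$. Operations act on pairs componentwise.

The definition is by induction on the nesting depth of $g$ and the free constants. At each depth we treat tails, then elements, then streams.

*Pairs of tails.* The pairs $(g(a,a),g(b,b))$ are fixed by $\mathit{tl}$ and $\mathit{sw}$. Every other pair in $U\times U$ is uniquely $\mathit{tl}^n q$, where $q$ is a *root*, meaning a pair of tails outside $\mathit{tl}(U\times U)$. If $q$ is a root, then $\mathit{sw}\,q$ is a different root. On fixed pairs and roots we define:

- $\mathit{gen}(g(a,b),g(a',b'))=g(\mathit{gen}(a,a'),\mathit{gen}(b,b'))$.
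- If $q=(h(a_1,\dots,a_k),h(a'_1,\dots,a'_k))$ with $h$ a free constant, then $\mathit{gen}(q)=h(\mathit{gen}(a_1,a_1'),\dots,\mathit{gen}(a_k,a_k'))$ and $\mathit{gen}(\mathit{sw}\,q)=\mathit{sw}\,\mathit{gen}(q)$.
- From each remaining couple of roots $\{q,\mathit{sw}\,q\}$, choose one member $q$. Put $\mathit{gen}(q)=X_q$ and $\mathit{gen}(\mathit{sw}\,q)=\mathit{sw}\,X_q$.

Extend this by $\mathit{gen}(\mathit{tl}^n q)=\mathit{tl}^n\mathit{gen}(q)$ for roots $q$. By (E5)–(E7), $\mathit{gen}$ commutes with $\mathit{tl}$ and $\mathit{sw}$ on all of $U\times U$.

*Pairs of elements.* Put $\mathit{gen}(\mathit{hd}\,q)=\mathit{hd}\,\mathit{gen}(q)$ for $q\in U\times U$. Decompose a pair with a common free head $h$ as above. Map every other pair $q$ to $X_q$.

*Pairs of streams.* For $p\notin U\times U$, put

$$\mathit{gen}(p)=\mathit{cons}(\mathit{gen}(\mathit{hd}\,p),\ \mathit{gen}(\mathit{hd}\,\mathit{sw}\,p),\ \mathit{gen}(\mathit{tl}\,p)).$$

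The recursion ends because $\mathit{tl}^k p\in U\times U$ for large $k$. By (E3), this equation also holds for $p\in U\times U$.

By construction, $\mathit{gen}(t,s)$ generalizes $t$ and $s$. Moreover, $\mathit{gen}$ commutes with every function symbol modulo the theory. For $g$ and the free constants this is the definition. For $\mathit{cons}$ it is the displayed equation. For $\mathit{hd}$ and $\mathit{tl}$ it follows from that equation by (E1) and (E2). For $\mathit{sw}$ it follows from (E4), by induction on the least $k$ with $\mathit{tl}^k p\in U\times U$.

Now let $r$ be any first-order generalization of $t$ and $s$, with witness $w$. The substitution $\{X\mapsto\mathit{gen}(w(X))\}$ takes $r$ to $\mathit{gen}(t,s)$, by induction on $r$. So $\mathit{gen}(t,s)$ is above every generalization. ∎

### 5.3 Pattern Generalization

In the proof above, we chose between $q$ and $\mathit{sw}\,q$ and expressed one through the other. With binders, $\mathit{sw}\,q$ may also be a renaming of $q$. A pattern can record this fact only at finitely many positions of a stream.

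**Theorem 11.** *Modulo $E_{\rm str}$, the problem $\lambda x,y.\,g(x,y)\triangleq\lambda x,y.\,\mathit{tl}\,g(x,y)$ has no lgg. Hence the pattern type of $E_{\rm str}$ is nullary.*

*Proof.* Write $\tilde u$ for $u$ with $x$ and $y$ exchanged. Call a pair of elements *mirrored* if it has the form $(b,\tilde b)$. For a generalization $r=\lambda x,y.v$, let $D(r)$ be the set of $n\ge0$ such that the $n$-th pair of the stream $v$ is mirrored. Substitutions commute with exchanging $x$ and $y$, so $r\preceq r'$ implies $D(r)\subseteq D(r')$. It suffices to find, above any $r$, a generalization with a larger set $D$.

Let $(\sigma,\tau)$ be a witness of $r$, and choose $k$ such that $u=\mathit{tl}^k v$ is a tail. Then $u\sigma=\mathit{tl}^k g(x,y)$ and $u\tau=\mathit{tl}^{k+1}g(x,y)$ in the free algebra.

The tail $u$ is not built on a generator with a constant head, since its instances would be too. It is not $\mathit{tl}^m g(a,b)$ either, since its two instances would force $m=k$ and $m=k+1$. Therefore

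$$u=\mathit{tl}^m\mathit{sw}^{\varepsilon}X(\bar z),\qquad\varepsilon\in\{0,1\}.$$

The class of $\mathit{tl}^k g(x,y)$ changes when either $x$ or $y$ is renamed to a new variable. So $\bar z$ is $x,y$ or $y,x$.

The first pair of $u$ consists, in some order, of $\mathit{hd}\,\mathit{tl}^m X(\bar z)$ and $\mathit{hd}\,\mathit{tl}^m\mathit{sw}\,X(\bar z)$. It is not mirrored, because $X(x,y)$ and $X(y,x)$ are distinct generators. Thus $k\notin D(r)$.

On the other hand, all pairs of the stream $g(x,y)$ are mirrored, by (E6). Exchanging the components of a pair, or exchanging $x$ and $y$, preserves being mirrored. So the $m$-th pairs of $X(x,y)\sigma$ and $X(x,y)\tau$ are mirrored.

With new variables, let $\theta$ map $X$ to $\lambda x,y.v'$. Here $v'$ is the stream that begins with the $m+1$ pairs

$$(Y_0(x,y),Z_0(x,y)),\ \dots,\ (Y_{m-1}(x,y),Z_{m-1}(x,y)),\ (Y(x,y),Y(y,x))$$

and continues with $X'(x,y)$. By (E3) and the previous paragraph, both $X\sigma$ and $X\tau$ are instances of $X\theta$. So $r\theta$ is a generalization. Since $k\in D(r\theta)$, it is strictly above $r$. ∎

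### 5.4 Linearity Is Needed

The theory $E_{\rm str}$ is not regular. A variant of it shows that Theorem 4 fails for regular theories.

**Proposition 12.** *There is a finite, regular, subterm-finite theory over two base types whose first-order type is unitary and which has a pattern problem with infinitely many inequivalent lggs.*

*Proof.* Remove $\mathit{cons}$ and add $f:\mathsf e\to\mathsf e\to\mathsf e$. The axioms are (E5)–(E7) together with

$$\mathit{tl}\,\mathit{sw}\,z=\mathit{sw}\,\mathit{tl}\,z,\qquad f(\mathit{hd}\,z,\mathit{hd}\,z)=\mathit{hd}\,z.$$

The free algebra is built as before, with two changes. The streams are just the tails. The elements are also closed under forming $f(a,b)$, except when $a=b=\mathit{hd}\,u$. Every operation is injective, and repeatedly taking preimages of an expression yields finitely many expressions. So the theory is subterm-finite.

Define $\mathit{gen}$ on tails and elements as in Theorem 10, with one more clause for elements. Suppose both components of $p$ are in the image of $f$, and they are not both of the form $\mathit{hd}\,u$. Then $p=f(p',p'')$ for unique pairs $p',p''$, and we put $\mathit{gen}(p)=f(\mathit{gen}(p'),\mathit{gen}(p''))$. This recursion reduces the number of occurrences of $f$. For pairs $\mathit{hd}\,q$, the same equation follows from the last axiom. So $\mathit{gen}$ again commutes with all symbols, and the first-order type is unitary.

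Now consider

$$\lambda x,y.\,h(g(x,y),\mathit{hd}\,g(x,y))\ \triangleq\ \lambda x,y.\,h(\mathit{tl}\,g(x,y),\mathit{hd}\,\mathit{tl}\,g(x,y)).$$

Put $u_0=\mathit{hd}\,X(x,y)$, $u_1=\mathit{hd}\,\mathit{sw}\,X(y,x)$ and $u_{n+2}=f(u_{n+1},u_n)$. These are distinct elements, and each $r_n=\lambda x,y.\,h(X(x,y),u_n)$ is a generalization.

Suppose $r_n\theta$ is a generalization. As in Theorem 11, $X(x,y)\theta=\mathit{tl}^m\mathit{sw}^\varepsilon Y(\bar z)$, where $\bar z$ is $x,y$ or $y,x$. Here $m=0$, because $g(x,y)$ is not in the image of $\mathit{tl}$. So $\theta$ can be inverted, and $r_n$ is an lgg. A substitution taking $r_n$ to $r_{n'}$ fixes $X$, which forces $n=n'$. ∎

## 6 Conclusion

The first-order type of a theory does not determine its pattern type: a unitary theory can become nullary. The finiteness found in [7] for symbols on a base type extends to all linear, subterm-finite theories that have finite complete sets for first-order terms. With non-associative idempotent symbols, the outcome depends on whether the theory can average over the symmetries of bound variables that it creates.

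Some questions remain open. Our classification does not cover symbols that are both associative and idempotent. We have not shown that linear theories preserve the unitary and the infinitary type, or that Theorem 4 needs subterm-finiteness.

## References

1. M. Alpuente, S. Escobar, J. Espert, J. Meseguer. A modular order-sorted equational generalization algorithm. *Inf. Comput.* 235, 2014.
2. A. Baumgartner, T. Kutsia, J. Levy, M. Villaret. Nominal anti-unification. *RTA*, 2015.
3. A. Baumgartner, T. Kutsia, J. Levy, M. Villaret. Higher-order pattern anti-unification in linear time. *J. Autom. Reasoning* 58(2), 2017.
4. A. Boudet, E. Contejean. AC-unification of higher-order patterns. *CP*, 1997.
5. V. Breazu-Tannen. Combining algebra and higher-order types. *LICS*, 1988.
6. D. M. Cerna, M. Buran. One or nothing: Anti-unification over the simply-typed lambda calculus. arXiv:2207.08918.
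7. D. M. Cerna, T. Kutsia. Higher-order equational pattern anti-unification. *FSCD*, 2018. arXiv:1801.07438.
8. D. M. Cerna, T. Kutsia. Higher-order pattern generalization modulo equational theories. *Math. Struct. Comput. Sci.* 30(6), 2020.
9. D. M. Cerna, T. Kutsia. Idempotent anti-unification. *ACM Trans. Comput. Log.* 21(2), 2020.
10. D. M. Cerna, T. Kutsia. Unital anti-unification: Type and algorithms. *FSCD*, 2020.
11. D. M. Cerna, T. Kutsia. Anti-unification and generalization: A survey. *IJCAI*, 2023.
12. B. Jónsson, A. Tarski. On two properties of free algebras. *Math. Scand.* 9, 1961.
13. D. Miller. A logic programming language with lambda-abstraction, function variables, and simple unification. *J. Log. Comput.* 1(4), 1991.
14. D. Nantes-Sobrinho, M. Schmidt-Schauß, A. Baumgartner, T. Kutsia. Generalization problems with atom-variables in languages with binders and equational theories. arXiv:2502.19306.
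15. G. D. Plotkin. A note on inductive generalization. *Machine Intelligence* 5, 1970.
16. Z. Qian, K. Wang. Modular AC unification of higher-order patterns. *CCL*, 1994.
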